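# The worst-case number of local minimizers for an optimal control problem governed by a regularized phase-field fracture model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the local minimizers of a tracking type boundary control problem for one time step of a planar regularized phase-field fracture model, with any fixed, sufficiently large viscosity. For bounded controls and targets, at most $\exp(C/\alpha)$ stationary points can keep a fixed $L^2$-distance from each other as the Tikhonov parameter $\alpha$ tends to zero. We show that this order is attained by points satisfying the second order sufficient condition of Hehl and Neitzel. For one fixed target and control bounds depending on $\alpha$, there are $\exp(c/\alpha)$ such strict local minimizers, whose mutual distances and optimality gaps are bounded below independently of $\alpha$. The bounds must depend on $\alpha$: for fixed data, the second order necessary condition reduces the count to $\exp(o(1/\alpha))$. For fixed $\alpha$ and fixed constant bounds, the number of strict local minimizers is unbounded as the target varies.

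## 1. Introduction

This paper asks how many controls can pass the second order optimality test for the following problem:

$$\min_{q\in Q_{\rm ad},\ \mathbf u=(u,\varphi)}\ \frac12\|u-u_d\|^2+\frac\alpha2\|q\|_\Gamma^2\tag{NLP}$$

$$\text{subject to}\quad F(\mathbf u)=(Bq,0).\tag{EL}$$

Here $q$ is a boundary force, $u$ the displacement of a planar elastic body, and $\varphi$ an Ambrosio–Tortorelli phase field. The system (EL), defined in Section 2, describes one time step of fracture growth with a penalized irreversibility condition and a viscous term.

Neitzel, Wick and Wollner [11, 12] derived first order conditions for this model and studied the penalization limit. Hehl and Neitzel [8] proved necessary and sufficient second order conditions with minimal gap and without two-norm discrepancy. They later obtained local quadratic convergence of the SQP method [9]. Since a large viscosity makes (EL) uniquely solvable, one might hope that their sufficient condition selects few controls, or only nearly optimal ones. We show that it does neither.

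For semilinear equations, criteria for the global optimality of a stationary point are given in [2]. Pighin [13] constructed targets with two global minimizers, and targets with nonglobal local minimizers. Christof and Hafemeyer [4] proved nonuniqueness for non-affine, weakly continuous control-to-state maps when a desired control may also be chosen. Multiple stationary points are computed in [5]. These works do not estimate how the number of local minimizers grows, and we know of no such estimate for the fracture model.

Our examples start from the classical observation that a concave function can have a local minimum at every vertex of a cube. The cube comes from the coupling in (EL). The adjoint displacement determines the gradient of the reduced functional, while the adjoint phase field determines its curvature at high frequencies. We make the first vanish on a boundary segment and keep the second positive there. Forces oscillating on a scale $r$ then meet a negative curvature of order $r$, which exceeds the Tikhonov term once $r\ge C\alpha$. The upper bounds use the idea of determining modes, familiar from the stationary Navier–Stokes equations [6], together with a volume comparison.

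The paper is organized as follows. Section 2 fixes the setting. In Section 3 we construct the adjoint state just described and compute its response to oscillating forces. Section 4 contains the main results.

- Theorem 4.2 bounds the number of uniformly separated stationary points by $\exp(C/\alpha)$ for small $\alpha$.
- Theorem 4.4 gives the matching lower bound, with control bounds depending on $\alpha$. It holds for every domain and all model parameters allowed in Section 2, with a target arbitrarily close to a reachable displacement.
- Theorem 4.5 gives arbitrarily many local minimizers for prescribed $\alpha$ and prescribed constant bounds, using large targets.
- Theorem 4.6 improves the upper bound for separated local minimizers to $\exp(o(1/\alpha))$ when the target and the bounds are fixed.

## 2. Setting, Standing Assumption, and Notation

Let $\Omega\subset\mathbb R^2$ be a bounded, connected Lipschitz polygon with $\partial\Omega=\Gamma\,\dot\cup\,\Gamma_D$. Both parts are finite, nonempty unions of segments, $\Gamma_D$ is closed, and $\Omega\cup\Gamma$ is Gröger regular. The elasticity tensor $\mathbb C$ is constant, symmetric and positive definite on symmetric matrices. It acts on other matrices through their symmetric part. We fix $\kappa\in(0,1)$, $\varepsilon,\gamma>0$ and a measurable $\varphi^-$ with $0\le\varphi^-\le1$, and set $g(\varphi)=(1-\kappa)\varphi^2+\kappa$.

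The $L^2$ inner products on $\Omega$ and $\Gamma$ are $(\cdot,\cdot)$ and $(\cdot,\cdot)_\Gamma$, with norms $\|\cdot\|$ and $\|\cdot\|_\Gamma$. Let $u_d\in L^2(\Omega;\mathbb R^2)$, $Q=L^2(\Gamma;\mathbb R^2)$, and

$$Q_{\rm ad}=\{q\in Q: q_a\le q\le q_b\},\qquad q_a,q_b\in L^\infty,\quad q_a<q_b\ \text{a.e.}$$

Inequalities refer to components in a fixed orthonormal basis $\mathsf e_1,\mathsf e_2$. We also regard controls as scalar functions on $\hat\Gamma=\Gamma\times\{1,2\}$. For $p>2$ put

$$X=X_u\times X_\varphi=W_D^{1,p}\times W^{1,p},\qquad Y=Y_u\times Y_\varphi=(W_D^{1,p'})^*\times(W^{1,p'})^*,$$

and $V=V_u\times V_\varphi=H^1_D\times H^1$. By [7, 10] we can fix $p\in(2,21/10]$ with the following property.

**(R)** The operators $-\Delta+1:X_\varphi\to Y_\varphi$ and $-\operatorname{div}(a\mathbb Ce(\cdot)):X_u\to Y_u$ are isomorphisms. The inverse of the latter is bounded uniformly over measurable $a$ with $\kappa\le a\le1$.

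Functions in $X$ are continuous on $\bar\Omega$. Both $Y_u$ and $Y_\varphi$ contain $L^{p/2}(\Gamma)$ continuously, and $L^2(\Gamma)$ and $L^{p/2}(\Omega)$ compactly.

The operators in (EL) are given by $\langle Bq,v\rangle=(q,v)_\Gamma$ and

$$\begin{aligned}\langle F(\mathbf u),(v,\psi)\rangle={}&(g(\varphi)\mathbb Ce(u),e(v))+\varepsilon(\nabla\varphi,\nabla\psi)+\tfrac12(g'(\varphi)\mathbb Ce(u):e(u),\psi)\\&+\big(\varepsilon^{-1}(\varphi-1)+\eta(\varphi-\varphi^-)+\gamma[(\varphi-\varphi^-)^+]^3,\psi\big).\end{aligned}$$

This is the operator $A+R$ of [8]. The map $F:X\to Y$ is $C^2$, and $F''$ is Lipschitz on bounded sets. The derivative $F'(\mathbf u)$ is symmetric, and the two rows of $F'(\mathbf u)\mathbf d$ are

$$(g\mathbb Ce(d^u)+g'd^\varphi\mathbb Ce(u),e(v)),\qquad \langle Ld^\varphi,\psi\rangle+(g'\mathbb Ce(u):e(d^u),\psi).\tag{2.1}$$

Here $L$ is the Neumann realization of

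$$-\varepsilon\Delta+\varepsilon^{-1}+\eta+3\gamma[(\varphi-\varphi^-)^+]^2+(1-\kappa)\mathbb Ce(u):e(u).$$

We use the following precise form of the viscosity assumption in [8].

**Assumption 2.1.** A number $M>0$ is fixed, all admissible sets lie in $Q_M=\{\|q\|_\Gamma\le M\}$, and $\eta\ge\eta_0(M)$ is fixed, with $\eta_0$ from Lemma 3.1.

Constants may depend on $M$, $\eta$ and the other model data. Except in Theorem 4.5, they do not depend on $\alpha$.

Near a flat part of $\Gamma$ we use local coordinates in which $\Omega$ is $\{x_2>0\}$, and write $U_R=\{|x|<R,\ x_2>0\}$. There we use the standard local Schauder and Sobolev estimates for Neumann problems [1], including their divergence form versions. We also use Flamant's solution [14, Chapter 8]:

$$\Phi(x)=-\Lambda\log|x|+\Theta(x/|x|).\tag{2.2}$$

The matrix $\Lambda$ is positive definite and $\Theta$ is smooth on the closed half circle. The convolution $\Phi*h$ in $x_1$ solves $\operatorname{div}\mathbb Ce(v)=0$ in the half plane with traction $h$.

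## 3. The State Equation and the Reduced Functional

We first record the solvability theory of [8, 11] in the form we need.

**Lemma 3.1.** *There is $\eta_0(M)$ such that, for $\eta\ge\eta_0$ and $\|\ell\|_{Y_u}<\|B\|(M+1)$, the equation $F(\mathbf u)=(\ell,0)$ has exactly one solution in $X$. It satisfies $0\le\varphi\le1$ and is a $C^2$ function of $\ell$. The operator $F'(\mathbf u)$ is uniformly coercive on $V$, and both $F'(\mathbf u):X\to Y$ and $L:X_\varphi\to Y_\varphi$ are isomorphisms.*

*Proof.* The energy with derivative $F-(\ell,0)$ has a minimizer by the direct method. It satisfies $0\le\varphi\le1$ by truncation and lies in $X$ by (R).

For any solution in $X$, testing with $(\varphi-1)^+$ and $\min(\varphi,0)$ gives $0\le\varphi\le1$. Then (R) gives $\|u\|_{X_u}\le C_M$. On the convex set defined by these bounds, the only indefinite term of $\langle F'(\mathbf u)\mathbf d,\mathbf d\rangle$ is bounded by $C\|d^\varphi\|_{L^{2p/(p-2)}}\|d^u\|_{V_u}$. The inequalities of Korn, Young and Ehrling absorb it for large $\eta$, as in [8, Lemma 3.2]. This proves coercivity and uniqueness.

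By (R), $F'(\mathbf u)$ and $L$ are compact perturbations of isomorphisms. They are injective, hence invertible, and the implicit function theorem applies. ∎

We write $G(q)=(u(q),\varphi(q))$ for the state and $f$ for the reduced functional. For $w\in Y_u$ set

$$Z(q)w=F'(G(q))^{-1}(w,0).$$

As a function of $Bq\in Y_u$, the operator $Z(q)$ has a locally Lipschitz derivative. Since $BQ_M$ is compact, $G$ and $Z$ are bounded on $Q_M$.

### 3.1. Curvature estimates

Let $\mathbf z=Z(q)(u(q)-u_d)$ and $\mathbf d=G'(q)h$. As in [8, Section 3.3],

$$\nabla f(q)=\alpha q+z^u|_\Gamma,\qquad f''(q)[h,h]=\alpha\|h\|_\Gamma^2+\mathcal H_q[h],$$

where

$$\begin{aligned}\mathcal H_q[h]={}&-(g'z^\varphi\mathbb Ce(d^u),e(d^u))+\|d^u\|^2\\&-2\big(g'\mathbb Ce(d^u):e(z^u)+g''z^\varphi\mathbb Ce(u):e(d^u),\,d^\varphi\big)\\&-\big(g''\mathbb Ce(u):e(z^u)+6\gamma(\varphi-\varphi^-)^+z^\varphi,\,(d^\varphi)^2\big).\end{aligned}\tag{3.1}$$

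Put $\|h\|_*=\|Bh\|_{V_u^*}$, and let $E$ be the positive compact operator on $Q$ with $(Eh,h)_\Gamma=\|h\|_*^2$. For $t\le1$, let $P_t$ average over a partition of $\Gamma$ into at most $C/t$ segments of length at most $t$.

**Lemma 3.2.** *For $q\in Q_M$ and $h\in Q$,*

$$|\mathcal H_q[h]|\le K\|h\|_*^2,\qquad K=C(1+\|u_d\|_{Y_u}).\tag{3.2}$$

*As a bounded form with respect to $\|\cdot\|_*$, $\mathcal H_q$ depends continuously on $Bq\in Y_u$. Moreover,*

$$\|h\|_*^2\le C\,|\{h\ne0\}|^{4/5}\|h\|_\Gamma^2,\qquad\|h-P_th\|_*^2\le Ct\|h-P_th\|_\Gamma^2,\tag{3.3}$$

*and the eigenvalues of $E$, in decreasing order, satisfy $\lambda_j(E)\le C/j$.*

*Proof.* By Hölder's inequality, (3.1) is a bounded quadratic form in $\mathbf d\in V$. It depends continuously on $(\mathbf u,\mathbf z)\in X^2$ and has norm at most $C(1+\|\mathbf z\|_X)$. Also, $F'(\mathbf u):V\to V^*$ is coercive and continuous in $\mathbf u$. This gives the assertions on $\mathcal H_q$.

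The first bound in (3.3) follows from the trace embedding $V_u\to L^{10}(\Gamma)$. The second follows by duality from $\|v-P_tv\|_\Gamma^2\le Ct\|v\|_{H^{1/2}(\Gamma)}^2$. It implies the eigenvalue bound by the min-max principle. ∎

### 3.2. The adjoint equation

To a state and an adjoint state we associate the continuous function

$$\zeta=g'(\varphi)z^\varphi/g(\varphi).$$

**Lemma 3.3.** *Fix $u_d$ and $Q_{\rm ad}$, and let $J\subset\Gamma$ be a compact segment containing no corner. The adjoint displacements belonging to $q\in Q_{\rm ad}$ are bounded in $H^1(J)$.*

*Proof.* All bounds below hold near $J$, uniformly in $q$. Since $\varphi$ is Hölder continuous and $q$ is bounded, the local estimates give, in turn, $u\in W^{1,m}$, $\varphi\in W^{2,m}$, $z^u\in W^{1,m}$ and $z^\varphi\in W^{2,m}$ for every finite $m$. The equations can be written as

$$(\mathbb Ce(gu),e(v))=(q,v)_\Gamma+(\mathbb C(u\otimes\nabla g),e(v)),$$

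$$(g\mathbb Ce(z^u+\zeta u),e(v))=(u-u_d,v)+(g\mathbb C(u\otimes\nabla\zeta),e(v)).$$

Hence $z^u+\zeta u$ and $gu-\Phi*(\chi q)$ are bounded in $H^2$, where $\chi$ is a cutoff equal to one near $J$. By (2.2), the tangential derivative of $\Phi*(\chi q)$ on the boundary is a linear combination of $\chi q$ and its Hilbert transform. It is therefore bounded in $L^2$. ∎

The next lemma separates the two components of the adjoint state.

**Lemma 3.4.** *Let $q_0\in Q_M$ equal a nonzero constant on a segment of $\Gamma$, and let $\mathbf u_0=(u_0,\varphi_0)=G(q_0)$. There are a half disc $U$ with diameter in that segment, a compact interval $I$ in the open diameter, and $w_0\in Y_u$, such that $\mathbf z_0=Z(q_0)w_0$ satisfies*

$$z_0^u=0\quad\text{and}\quad\zeta>0\qquad\text{on }I.$$

*Moreover, $u_0\in C^2(\bar U)$, $\varphi_0,z_0^\varphi\in C^1(\bar U)$ and $z_0^u\in H^2(U)$. One can also prescribe either one of the following properties:*

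*(a) $z_0^u=0$ on all of $\Gamma$;*

*(b) $w_0\in L^2(\Omega;\mathbb R^2)$.*

*Proof.* Center the coordinates in the segment and take $R$ small. Near $\bar U_{2R}$, Hölder continuity of $\varphi_0$ gives Hölder continuity of $\nabla u_0$, then of $\nabla\varphi_0$, and then of $\nabla^2u_0$. There $\varphi_0$ solves

$$-\varepsilon\Delta\varphi_0+c\varphi_0=\varepsilon^{-1}+\eta\varphi^->0$$

with a bounded coefficient $c\ge0$, because $(\varphi_0-\varphi^-)^+\le\varphi_0$. Even reflection and the strong maximum principle give $\varphi_0>0$ on $\bar U_{2R}$. Write $g_0=g(\varphi_0)$, $g_0'=g'(\varphi_0)$, $k=g_0'/g_0$ and $\sigma_0=g_0\mathbb Ce(u_0)$.

(a) For $y\in C_c^\infty(U_{2R};\mathbb R^2)$ set

$$z^u=y,\qquad z^\varphi=-L^{-1}(k\sigma_0:\nabla y).$$

The second row of (2.1) vanishes, so $\mathbf z=Z(q_0)w$ for some $w\in Y_u$. Also $z^\varphi\in C^1(\bar U_{2R})$. We claim that $z^\varphi$ does not vanish identically on $(0,R)\times\{0\}$ for some $y$.

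Suppose otherwise, and define $\mathcal G$ by $\langle L\mathcal G,\psi\rangle=\int_0^R\psi(x_1,0)\,dx_1$. Then $\int k\mathcal G\sigma_0:\nabla y=0$ for all $y$. Since $\mathcal G\in C^1(U_{2R})$ and $\operatorname{div}\sigma_0=0$, we get $\sigma_0\nabla(k\mathcal G)=0$.

Thus $k\mathcal G$ is constant along the flow of the $C^1$ vector field $-\sigma_0q_0$, where $q_0$ stands for the constant value. On the boundary this field has outward normal component $-|q_0|^2$. Its flow at a small positive time therefore maps a neighborhood of $0$ in $\bar\Omega$ into $U_{2R}$. It follows that $\mathcal G$ is $C^1$ up to the boundary near $0$. This is impossible, because its Neumann datum jumps at $0$.

The claim follows. Change the sign of $y$ if necessary, move the origin to a boundary point where $z^\varphi>0$, and decrease $R$. This proves (a).

(b) Since $L^2$ is dense in $Y_u$, part (a) gives $w_1\in L^2$ such that $\mathbf z_1=Z(q_0)w_1$ has $z_1^\varphi(0)>0$. We shall remove the trace of $z_1^u$ near $0$. If $F'(\mathbf u_0)\mathbf z=(w,\psi)$, the local $H^2$ estimate for the first row gives

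$$\|\mathbf z\|_X+\|z^u\|_{H^2(U_R)}\le C(\|w\|+\|\psi\|_{Y_\varphi}).\tag{3.4}$$

There is a bounded linear operator $T$ on $H^2(U_1;\mathbb R^2)$ such that $Ty$ vanishes near $|x|=1$, equals $y$ on $[-\frac12,\frac12]\times\{0\}$, and has zero traction on $\{x_2=0\}$. To construct it, cut off the trace of $y$ in $H^{3/2}$. The zero traction condition then determines a normal derivative in $H^{1/2}$, since $\xi\mapsto\mathbb C(\xi\otimes n)n$ is positive definite. Lift these two traces to $H^2$, and multiply by a cutoff equal to one near their supports.

For small $\rho$, set $T_\rho y=(T[y(\rho\,\cdot)])(\cdot/\rho)$, extended by zero. Since $H^2\subset L^\infty$, we have $\|y(\rho\,\cdot)\|_{H^2(U_1)}\le C\|y\|_{H^2(U_R)}$. Hence

$$\|\nabla T_\rho y\|_{L^{p/2}}\le C\rho^{4/p-1}\|y\|_{H^2(U_R)}.$$

Define $\hat{\mathbf z}(y)=-F'(\mathbf u_0)^{-1}(0,k\sigma_0:\nabla T_\rho y)$. By (3.4),

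$$\|\hat{\mathbf z}(y)\|_X+\|\hat z^u(y)\|_{H^2(U_R)}\le C\rho^{1/2}\|y\|_{H^2(U_R)}.$$

For small $\rho$, the equation $y+\hat z^u(y)=-z_1^u$ thus has a solution in $H^2(U_R)$, bounded independently of $\rho$. Put $\mathbf z_0=\mathbf z_1+(T_\rho y,0)+\hat{\mathbf z}(y)$. Since $T_\rho y$ has zero traction,

$$F'(\mathbf u_0)\mathbf z_0=(w_0,0),\qquad w_0=w_1-\operatorname{div}(g_0\mathbb Ce(T_\rho y))\in L^2.$$

On $I=[-\rho/2,\rho/2]\times\{0\}$ we have $z_0^u=0$, and $z_0^\varphi=z_1^\varphi+O(\rho^{1/2})>0$ for small $\rho$. With $U=U_{R/2}$, the regularity of $\mathbf z_0$ follows from (3.4) and the second row of (2.1). ∎

### 3.3. Oscillating boundary forces

Let $h^0$ equal $\mathsf e_1$ on the closed intervals of length $\lambda\le\frac14$ centered at $\pm\frac34$, equal $-\mathsf e_1$ on those centered at $\pm\frac14$, and vanish elsewhere. Put $v^0=\Phi*h^0$. On these four intervals, (2.2) gives

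$$h^0\cdot v^0\ge(\mathsf e_1\cdot\Lambda\mathsf e_1)\,\lambda\log(1/\lambda)-C\lambda.$$

Fix $\lambda$ so small that the right-hand side is a number $c_0>0$. The moments of $h^0$ of orders zero and one vanish. Therefore

$$|v^0|\le C(1+|x|)^{-2},\qquad|\nabla v^0|\le C|x|^{-3}\ \ (|x|\ge2),\qquad\int_{\mathbb R}v^0(x_1,0)\,dx_1=0.\tag{3.5}$$

For the last identity, write $v^0=\partial_1(\Phi*h^1)$, where $h^1$ is the compactly supported primitive of $h^0$, and note that $\Phi*h^1=O(1/|x|)$. For $|x|\le2$ we have $|\nabla v^0|\le C(1+|\log x_2|)$, so $\nabla v^0\in L^4(U_2)$.

Fix a large number $D\ge4$. Let $x^1,\dots,x^N$ be the centers of nonoverlapping subintervals of $I$ of length $Dr$, which we call cells. For $s\in\{\pm1\}^N$ set

$$h_s=\sum_is_i\,h^0\Big(\frac{\cdot-x^i}r\Big),\qquad v_s=r\sum_is_i\,v^0\Big(\frac{\cdot-x^i}r\Big).$$

Then $v_s$ solves the half plane problem with traction $h_s$. The set $W=\operatorname{supp}h_s$ does not depend on $s$. By (3.5), the other cells contribute at most $Cr/D^2$ to $v_s$ on a given cell. We fix $D$ so that

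$$h_s\cdot v_s\ge c_0r/2\quad\text{on }W.\tag{3.6}$$

In the next two lemmas $r\to0$, and all estimates are uniform in $N$, $s$ and the position of the cells.

**Lemma 3.5.**

*(i) We have $|v_s|\le Cr$, $\|v_s\|_{L^{2p}(U)}=o(r)$ and $\|\nabla v_s\|_{L^p(U)}=o(1)$. At a fixed positive distance from $I$, $|\nabla v_s|\le Cr^2$.*

*(ii) Fix $S\in H^1(U;\mathbb R^{2\times2})$ and $b\in C^1(\bar U)$ vanishing near the curved boundary of $U$. Then $\|S:\nabla(bv_s)\|_{Y_\varphi}=o(r)$.*

*(iii) Every function dominated by $\chi_U(|v_s|^2+|\nabla v_s|^2)$ has $Y_\varphi$-norm at most $C\min\{r,N^2r^{4/p}\}$.*

*Proof.* Let $B_i=x^i+U_{2r}$. These half discs are disjoint, and summing (3.5) gives

$$|v_s|\le\frac{Cr}{1+x_2/r},\qquad|\nabla v_s|\le\frac C{(1+x_2/r)^2}+\sum_i\chi_{B_i}\Big|\nabla v^0\Big(\frac{\cdot-x^i}r\Big)\Big|.\tag{3.7}$$

Together with (3.5) and $Nr\le C$, this proves (i).

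For (ii), integrate by parts:

$$\int_U\psi\,S:\nabla(bv_s)=\int_\Gamma\psi\,bv_s\cdot Sn-\int_Ubv_s\cdot(\psi\operatorname{div}S+S\nabla\psi).$$

The volume integral is $o(r)\|\psi\|_{W^{1,p'}}$ by (i), since $S\in L^{2p}$ and $W^{1,p'}\subset L^{2p/(p-2)}$. For $\xi\in C_c(\mathbb R)$, (3.5) and dominated convergence give

$$\frac1r\int_{\mathbb R}\xi\,v_s\,dx_1=r\sum_is_i\int_{\mathbb R}v^0(y,0)\big(\xi(x^i+ry)-\xi(x^i)\big)\,dy\to0.$$

So the traces of $v_s/r$ tend weakly-$*$ to zero in $L^\infty$, along any sequence of configurations with $r\to0$. Hence $bv_s\cdot Sn/r$ tends to zero weakly in $L^2(\Gamma)$, and strongly in $Y_\varphi$.

For (iii), the bound $N^2r^{4/p}$ follows from $\|v_s\|_{W^{1,p}}\le CNr^{2/p}$. For the bound $r$, we use that the integral of $|\psi|$ over any horizontal section of $U$ is at most $C\|\psi\|_{W^{1,1}}$. This handles all terms in (3.7) except the sum. By Hölder's inequality and the scaled embedding $W^{1,1}\subset L^2$, the sum contributes at most

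$$Cr\sum_i\|\psi\|_{L^2(B_i)}\le C\sum_i\big(r\|\nabla\psi\|_{L^1(B_i)}+\|\psi\|_{L^1(B_i)}\big)\le Cr\|\psi\|_{W^{1,1}}.\qquad∎$$

**Lemma 3.6.** *In the situation of Lemma 3.4, $\|Bh_s\|_{Y_u}=o(1)$. For $t\ge0$ in a bounded interval, put $q=q_0+th_s$ and $y=(Z(q)w_0)^u-z_0^u$. Then*

$$\|u(q)-u_0\|\le\Delta,\qquad\|y\|_\infty\le Ctr,\qquad h_s\cdot y\le-ctr+\Delta\ \text{ on }W,$$

*where $c>0$ and $\Delta=t\,o(r)+Ct^2\min\{r,N^2r^{4/p}\}$.*

*Proof.* The constants in $\Delta$ may grow from line to line. Let $\chi$ be a smooth cutoff that equals one near $I$ and vanishes near the curved boundary of $U$. Put $v=\chi v_s/g_0$, extended by zero, and

$$\tilde{\mathbf u}=(u_0+tv,\varphi_0),\qquad\tilde{\mathbf z}=(z_0^u-t\zeta v,z_0^\varphi).$$

Testing the equation of $v_s$ with $\chi\xi$, where $\xi$ is a test field, gives

$$(g_0\mathbb Ce(v),e(\xi))-(h_s,\xi)_\Gamma=\big(g_0\mathbb C(v_s\otimes\nabla(\chi/g_0)),e(\xi)\big)-(\mathbb Ce(v_s),\xi\otimes\nabla\chi).$$

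By Lemma 3.5(i), the right-hand side has norm $o(r)$ in $Y_u$, and $v\to0$ in $X_u$. In particular $Bh_s\to0$. The second component of $F(\tilde{\mathbf u})$ is

$$tg_0'\mathbb Ce(u_0):e(v)+\tfrac12t^2g_0'\mathbb Ce(v):e(v).$$

Parts (ii) and (iii) thus give $\|F(\tilde{\mathbf u})-(Bq,0)\|_Y\le\Delta$. Both $\tilde{\mathbf u}$ and $G(q)$ tend to $\mathbf u_0$, near which $F$ has a Lipschitz inverse. Therefore

$$\|G(q)-\tilde{\mathbf u}\|_X\le\Delta.\tag{3.8}$$

Since $\|v\|=o(r)$, the first estimate follows.

Now consider $F'(\tilde{\mathbf u})\tilde{\mathbf z}-(w_0,0)$. In the first row, the terms containing $e(v)$ cancel because $g_0\zeta=g_0'z_0^\varphi$. What remains is $-t(g_0\mathbb C(v\otimes\nabla\zeta),e(\cdot))$. The second row is

$$(1-\kappa)z_0^\varphi\,\mathbb Ce(2tu_0+t^2v):e(v)+tg_0'\big[\mathbb Ce(z_0^u):e(v)-\mathbb Ce(u_0+tv):e(\zeta v)\big].$$

Lemma 3.5 bounds both rows by $\Delta$. By (3.8) and the Lipschitz continuity of $F'$, the same bound holds with $G(q)$ in place of $\tilde{\mathbf u}$. Inverting $F'(G(q))$ gives $\|y+t\zeta v\|_\infty\le\Delta$. The remaining estimates follow from $|v|\le Cr$, from (3.6), and from $\min_I\zeta>0$. ∎

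## 4. The Number of Local Minimizers of the Optimal Control Problem

A control $\bar q\in Q_{\rm ad}$ is *stationary* if $(\nabla f(\bar q),q-\bar q)_\Gamma\ge0$ for all $q\in Q_{\rm ad}$. Its critical cone $\mathbf C(\bar q)$ consists of all $h\in Q$ with $h\ge0$ where $\bar q=q_a$, $h\le0$ where $\bar q=q_b$, and $h=0$ where $\nabla f(\bar q)\ne0$. We recall [8, Theorems 4.4 and 4.6].

- Every $L^2$-local minimizer is stationary, and $f''(\bar q)\ge0$ on $\mathbf C(\bar q)$.
- If $\bar q$ is stationary and $f''(\bar q)>0$ on $\mathbf C(\bar q)\setminus\{0\}$, then $f$ grows quadratically in an $L^2$-neighborhood of $\bar q$ in $Q_{\rm ad}$.

These statements rest on the abstract theory of [3]. It applies here because $f$ is $C^2$ near $Q_M$ and $f''-\alpha$ is compact.

We call $\bar q$ an *SSC point* if it is stationary and

$$f''(\bar q)[h,h]\ge\tfrac\alpha2\|h\|_\Gamma^2\qquad\forall h\in\mathbf C(\bar q).$$

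Every SSC point is thus a strict local minimizer. A set of controls is *$\delta$-separated* if its elements have mutual $L^2$-distances at least $\delta$. We always take $0<\delta\le M$.

### 4.1. The upper bound

**Lemma 4.1.** *Let $T\ge0$ be a compact self-adjoint operator on $Q$, and let $1\le n\le2a$. Suppose that $\lambda_j(T)\le a/j$ for all $j$ and $\lambda_{n+1}(T)\le\frac12$. If $\mathcal S\subset Q_M$ is $\delta$-separated and $\|h\|_\Gamma^2\le(Th,h)_\Gamma$ for all $h\in\mathcal S-\mathcal S$, then*

$$\#\mathcal S\le(5M/\delta)^n(2a/n)^{n/2}.$$

*Proof.* In an eigenbasis of $T$, absorbing the modes $j>n$ gives $\|h\|_\Gamma^2\le\sum_{j\le n}(2a/j)h_j^2$. The right-hand side is the square of a norm on $\mathbb R^n$ that dominates the Euclidean norm. Its open balls of radius $\delta/2$ around the projected points of $\mathcal S$ are disjoint, and they lie in the Euclidean ball of radius $3M/2$. Compare volumes, using $n!\ge(n/e)^n$ and $3\sqrt e<5$. ∎

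**Theorem 4.2.** *Under Assumption 2.1, a $\delta$-separated set of stationary points has at most $(5M/\delta)^n$ elements, where $n=\lceil C(1+\|u_d\|)/\alpha\rceil$. The constant $C$ is independent of $\alpha$, $\delta$, $u_d$ and the bounds.*

*Proof.* Let $q,q'$ be stationary and $h=q-q'$. Adding their variational inequalities gives

$$\alpha\|h\|_\Gamma^2\le-\int_0^1\mathcal H_{q'+th}[h]\,dt.\tag{4.1}$$

By Lemma 3.2, Lemma 4.1 applies with $T=KE/\alpha$ and $a=n/2$. ∎

### 4.2. Lower bounds

A measurable partition $\hat\Gamma=\Gamma_a\cup\Gamma_b\cup\Gamma_f$ defines the face

$$\mathcal F=\{q\in Q_{\rm ad}:q=q_a\text{ on }\Gamma_a,\ q=q_b\text{ on }\Gamma_b\},$$

with *free set* $\Gamma_f$.

**Lemma 4.3.** *There is $c_*>0$ with the following property. Suppose that $K|\Gamma_f|^{4/5}\le c_*\alpha$, and that every $q\in\mathcal F$ has $\nabla f(q)>0$ on $\Gamma_a$ and $\nabla f(q)<0$ on $\Gamma_b$. Then $\mathcal F$ contains an SSC point.*

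*Proof.* By (3.2) and (3.3), for small $c_*$ we have $f''(q)[h,h]\ge\frac\alpha2\|h\|_\Gamma^2$ whenever $h$ vanishes outside $\Gamma_f$. So $f$ is strongly convex on $\mathcal F$ and has a minimizer there. The sign conditions make this minimizer stationary in $Q_{\rm ad}$, and they force its critical directions to vanish outside $\Gamma_f$. ∎

We can now prove that the order $1/\alpha$ in Theorem 4.2 is optimal.

**Theorem 4.4.** *Let Assumption 2.1 hold and let $\beta>0$. Let $q_0\in L^\infty(\Gamma;\mathbb R^2)$ satisfy $\|q_0\|_\Gamma<M$ and equal a nonzero constant on some segment. There are a target $u_d$ with $\|u_d-u(q_0)\|\le\beta$ and constants $c,\delta,\alpha_0>0$ with the following property.*

*For every $\alpha\in(0,\alpha_0]$ there are bounds $q_a<q_b$, within $\beta$ of $q_0$ in $L^\infty$, for which (NLP) has a $\delta$-separated set of at least $\exp(c/\alpha)$ SSC points. Each of these points $\bar q$ satisfies*

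$$f(\bar q)\ge\min_{Q_{\rm ad}}f+c.$$

*Proof.* (1) *The target.* Take $w_0$ from Lemma 3.4(b), multiplied by a positive number so that $\|w_0\|\le\beta$. Put $u_d=u_0-w_0$. The adjoint state at $q=q_0+th_s$ is $\mathbf z=Z(q)w_0+Z(q)(u(q)-u_0)$. By Lemma 3.6, there are $c_1,\omega,r_1>0$ such that

$$h_s\cdot z^u\le-c_1tr\quad\text{on }W,\qquad0\le t\le\omega,\quad r\le r_1.\tag{4.2}$$

We take $r_1\le|I|/D$ and $\omega<\beta$, with $\|q_0\|_\Gamma+\omega|\Gamma|^{1/2}<M$. For small $\alpha$ set

$$r=\frac{2(\|q_0\|_\infty+\omega)}{c_1\omega}\,\alpha,$$

and fill $I$ with $N=\lfloor|I|/(Dr)\rfloor$ consecutive cells. Then

$$h_s\cdot\nabla f(q_0+\omega h_s)\le-c_1\omega r/2\quad\text{on }W,\qquad s\in\{\pm1\}^N.\tag{4.3}$$

(2) *Making the zero sets of the gradients small.* Fix $\alpha$, and choose $m>0$ with $Km^{4/5}\le c_*\alpha$. Let $k_j=\sin(j\varsigma)(\mathsf e_1+\mathsf e_2)$, where $\varsigma$ is arc length. Since $k_j\rightharpoonup0$ and $f''-\alpha$ is compact,

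$$f''(q_0+\omega h_s)k_j-\alpha k_j\to0\quad\text{in }Q.$$

Also $|\{|k_j|\le b\}|\le Cb$ for all $b>0$. We can therefore fix $j$ so that, for every $s$, the function $f''(q_0+\omega h_s)k_j$ vanishes only on a subset of $\hat\Gamma$ of measure less than $m$. As $t\to0$,

$$\nabla f(q_0+\omega h_s+tk_j)=\nabla f(q_0+\omega h_s)+tf''(q_0+\omega h_s)k_j+o(t)\quad\text{in }Q.$$

Apply convergence in measure where the first term on the right is nonzero, and apply it after division by $t$ where that term vanishes. For small $t>0$, the left-hand side then also has a zero set of measure less than $m$.

Fix such a $t$, put $k=tk_j$, and write $q_s=q_0+k+\omega h_s$. The map $\nabla f$ is continuous in $L^\infty$. Taking $t$ small, we obtain $\|k\|_\infty\le\alpha$ and a number $b_0>0$ such that, for all $s$,

$$h_s\cdot\nabla f(q_s)<-b_0\ \text{ on }W,\qquad|\{|\nabla f(q_s)|\le b_0\}|<m.\tag{4.4}$$

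(3) *The bounds.* Let $Q_{\rm ad}$ be the box with center $q_0+k$, with half-width $\omega$ on $W\times\{1\}$ and half-width $\tau\in(0,\alpha]$ on the rest of $\hat\Gamma$. For small $\alpha$ it lies in $Q_M$ and within $\beta$ of $q_0$.

Define a face $\mathcal F_s$ as follows. On $W\times\{1\}$, prescribe the value $q_s$, which is one of the two bounds. Elsewhere, prescribe $q_a$ where $\nabla f(q_s)>b_0$ and $q_b$ where $\nabla f(q_s)<-b_0$. Leave the remainder free.

Every element of $\mathcal F_s$ differs from $q_s$ by at most $\tau$ in each component. For small $\tau$, (4.4) and Lemma 4.3 therefore yield SSC points $\bar q_s\in\mathcal F_s$ for all $2^N$ sign vectors.

(4) *Separation.* We use the Gilbert–Varshamov selection. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of all sign vectors. A greedy choice thus gives at least $e^{N/8}\ge e^{c/\alpha}$ vectors that differ pairwise in at least $N/4$ entries. For two of them,

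$$\|q_s-q_{s'}\|_\Gamma^2\ge4\omega^2\lambda rN\ge2\omega^2\lambda|I|/D.$$

Since $\|\bar q_s-q_s\|_\Gamma\le C\alpha$, this gives a separation $\delta$ independent of $\alpha$.

(5) *The optimality gap.* Let $f_0(q)=\frac12\|u(q)-u_d\|^2$, and let $h^*$ be one fixed pattern with $r=r_1$. By (4.2), $t\mapsto f_0(q_0+th^*)$ is strictly decreasing on $[0,\omega]$.

As $\alpha\to0$ we have $\chi_W\rightharpoonup\theta\chi_I$ with $\theta=4\lambda/D\in(0,1)$. The admissible controls $q_0+k+\omega\chi_Wh^*$ therefore converge weakly to $q_0+\theta\omega h^*$. Since $B$ is compact,

$$\limsup_{\alpha\to0}\min_{Q_{\rm ad}}f\le f_0(q_0+\theta\omega h^*)<f_0(q_0).$$

On the other hand, $B\bar q_s\to Bq_0$ uniformly in $s$ by Lemma 3.6. So $f(\bar q_s)\to f_0(q_0)$ uniformly in $s$, which proves the last assertion. ∎

In the next result only the target is at our disposal. It takes over the role played above by the narrow part of the box.

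**Theorem 4.5.** *Let Assumption 2.1 hold. Fix $\alpha>0$ and bounds $q_a<q_b$ that are constant on some segment of $\Gamma$. For every $N$ there is a target $u_d\in C_c^\infty(\Omega;\mathbb R^2)$ for which (NLP) has at least $2^N$ SSC points.*

*Proof.* Choose $q_0\in\{q_a,q_b\}$ nonzero on the segment. Put $\nu=1$ if $q_0=q_a$, and $\nu=-1$ otherwise. Apply Lemma 3.4(a), fix $N$ distinct centers in the interior of $I$, and let $r\to0$. Constants may now depend on $N$ and $\alpha$.

Let $2t$ be the first component of $q_b-q_a$ on $I$, and set

$$q_*=q_0+\nu t\chi_W\mathsf e_1,\qquad q_s=q_*+th_s.$$

Each $q_s$ equals one of the two bounds almost everywhere on $\hat\Gamma$. Since $L^{p/2}(\Gamma)\subset Y_u$ and $p\le21/10$,

$$\|B(q_*-q_0)\|_{Y_u}+\|Bh_s\|_{Y_u}\le Cr^{20/21}.\tag{4.5}$$

Define $\pi\in X_u$ by its components

$$\pi_i=\nu r^{9/10}\min\{1,\,r^{-3/2}\operatorname{dist}(\cdot,S_i)\},\qquad S_1=W\cup\Gamma_D,\quad S_2=\Gamma_D.$$

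Its gradient is supported in a set of area $O(r^{3/2})$. Hence

$$\|\pi\|_{X_u}\le Cr^{\frac9{10}-\frac32(1-\frac1p)}\le Cr^{4/35}.$$

Put $z_*^u=z_0^u+\pi$, and choose $z_*^\varphi$ so that the second row of $F'(G(q_*))\mathbf z_*$ vanishes. Call the first row $w$. Then

$$Z(q_*)w=\mathbf z_*,\qquad\|w-w_0\|_{Y_u}\le Cr^{4/35}.\tag{4.6}$$

Let $\Gamma_f=\{(x,i)\in\hat\Gamma:0<|\pi_i(x)|<r^{9/10}\}$, a set of measure $O(r^{3/2})$. Let $\mathcal F_s$ be the face of controls that equal $q_s$ outside $\Gamma_f$. For $q\in\mathcal F_s$ we have $\|B(q-q_s)\|_{Y_u}\le Cr^{10/7}$, and

$$\begin{aligned}Z(q)w-\mathbf z_*={}&[Z(q)-Z(q_s)]w+[Z(q_s)-Z(q_*)](w-w_0)\\&+[Z(q_*+th_s)-Z(q_*)-Z(q_0+th_s)+Z(q_0)]w_0\\&+[Z(q_0+th_s)-Z(q_0)]w_0.\end{aligned}$$

By (4.5), (4.6) and the local Lipschitz continuity of $Z$ and its derivative, the first three terms are $O(r^{10/7})$, $O(r^{16/15})$ and $O(r^{40/21})$ in $X$. Lemma 3.6 describes the last term, with $\Delta=o(r)$ because $N$ is fixed.

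Choose $\tilde w\in C_c^\infty$ with $\|\tilde w-w\|_{Y_u}\le r^2$, and put $u_d=-r^{-11/10}\tilde w$. With $y$ from Lemma 3.6, we obtain

$$r^{11/10}\nabla f(q)=\pi+y+o(r)\quad\text{in }L^\infty(\Gamma),$$

uniformly for $q\in\mathcal F_s$.

On $W\times\{1\}$ we have $\pi_1=0$ and $h_s\cdot y\le-ctr+o(r)$. On the rest of $\hat\Gamma\setminus\Gamma_f$ we have $\pi_i=\nu r^{9/10}$, which dominates $|y|\le Cr$. So the sign conditions of Lemma 4.3 hold for small $r$. Finally,

$$K|\Gamma_f|^{4/5}\le Cr^{-11/10}r^{6/5}\to0.$$

Each of the $2^N$ disjoint faces therefore contains an SSC point. ∎

### 4.3. Fixed target and fixed bounds

The second order necessary condition shows that the bounds in Theorem 4.4 cannot be chosen independently of $\alpha$.

**Theorem 4.6.** *Let Assumption 2.1 hold, and fix $u_d$, $Q_{\rm ad}$ and $\delta$. Let $\mathcal N(\alpha)$ be the largest size of a $\delta$-separated set of local minimizers. Then $\alpha\log\mathcal N(\alpha)\to0$ as $\alpha\to0$.*

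*Proof.* Suppose not. The compact set $BQ_{\rm ad}\subset Y_u$ has finite covers of arbitrarily small diameter. We can therefore find $\bar c>0$, $\alpha_j\to0$, a control $q_\infty\in Q_{\rm ad}$, and $\delta$-separated sets $\mathcal S_j$ of local minimizers for $\alpha_j$, such that

$$\#\mathcal S_j\ge e^{\bar c/\alpha_j},\qquad\sup_{q\in\mathcal S_j}\|B(q-q_\infty)\|_{Y_u}\to0.$$

Let $\mathcal H$, $g$ and $\zeta$ belong to $q_\infty$, and put $\Gamma_+=(\Gamma\cap\{\zeta>0\})\times\{1,2\}$.

(1) *High frequencies.* Let $\|h_i\|_*=1$ and $Bh_i\rightharpoonup0$ in $V_u^*$. Then $\mathbf d_i=G'(q_\infty)h_i\rightharpoonup0$ in $V$, so $\mathbf d_i\to0$ in every $L^m$ with $m$ finite. Set $\mu_i=g\mathbb Ce(d_i^u):e(d_i^u)\,dx$. By (3.1),

$$\mathcal H[h_i]=-\int\zeta\,d\mu_i+o(1).\tag{4.7}$$

For $\vartheta\in C^1(\bar\Omega)$, test the first row of (2.1) with $\vartheta v$. This shows that $(g\mathbb Ce(\vartheta d_i^u),e(\cdot))-B(\vartheta h_i)\to0$ in $V_u^*$. Hence, with constants independent of $\vartheta$,

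$$c\|\vartheta h_i\|_*^2-o(1)\le\int\vartheta^2d\mu_i\le C\|\vartheta h_i\|_*^2+o(1).\tag{4.8}$$

We draw two conclusions. First, $\mathcal H$ takes a negative value on $L^2(A)$ for every $A\subset\Gamma_+$ of positive measure. Indeed, we may assume $\zeta\ge2b>0$ on $A$ and take a sequence $h_i\in L^2(A)$ that is orthonormal for $\|\cdot\|_*$. By (4.8), $\mu_i(\{\zeta\le b\})\to0$ while $\liminf\mu_i(\Omega)>0$. Now use (4.7).

Second, fix $\beta\in(0,1)$ and a $C^1$ function $0\le\vartheta\le1$ that equals one on $\{\zeta\ge\beta\}$ and zero on $\{\zeta\le0\}$. Let $\Pi_m$ project onto the first $m$ eigenvectors of $E$. There are $C_1$, independent of $\beta$, and $m$ such that

$$-\mathcal H[h]\le C_1\beta\|h\|_*^2+C_1\|\vartheta h\|_*^2+m\|\Pi_mh\|_*^2\qquad\forall h\in Q.\tag{4.9}$$

Otherwise, counterexamples $h_m$ with $\|h_m\|_*=1$ would have $\|\Pi_mh_m\|_*\to0$, hence $Bh_m\rightharpoonup0$. For large $C_1$ this contradicts (4.7) and (4.8), since $\zeta\le\beta+\|\zeta\|_\infty\vartheta^2$.

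(2) *The inactive sets.* Take any $q_j\in\mathcal S_j$ and let $\mathcal I_j=\{q_a<q_j<q_b\}\subset\hat\Gamma$. We claim that

$$|\mathcal I_j\cap\Gamma_+|\to0.\tag{4.10}$$

Let $\varrho$ be a weak-$*$ limit point of $\chi_{\mathcal I_j}$. For every $h\in Q$, the direction $\chi_{\mathcal I_j}h$ is critical at $q_j$. The second order necessary condition, Lemma 3.2 and the compactness of $B$ give $\mathcal H[\varrho h]\ge0$. By step (1), $\varrho=0$ on $\Gamma_+$. This proves (4.10).

(3) *No oscillation on the scale $\alpha_j$.* Put $t_j=\alpha_j/\beta$ and write $P=P_{t_j}$. We claim that

$$\|(1-P)(\vartheta q_j)\|_\Gamma\to0.\tag{4.11}$$

Consider one component, a segment $J$ as in Lemma 3.3, and rational numbers $a<b$. Let $A$ be the subset of $J$ on which $\zeta>0$ and $q_a<a<b<q_b$. With $z_j^u$ the corresponding component of the adjoint displacement, set

$$\psi_j=\frac{\operatorname{proj}_{[a,b]}(-z_j^u/\alpha_j)-a}{b-a}.$$

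By Lemma 3.3, $t_j\psi_j'$ is bounded in $L^2$ on a slightly larger segment. Stationarity means $q_j=\operatorname{proj}_{[q_a,q_b]}(-z_j^u/\alpha_j)$. Thus, almost everywhere on $A\setminus\mathcal I_j$,

$$\psi_j\in\{0,1\},\qquad\psi_j'=0,\qquad q_j=q_a+(q_b-q_a)\psi_j.$$

Using $|\psi_j-P\psi_j|\le t_jP|\psi_j'|$ and (4.10), we find

$$\int_A|\psi_j-P\psi_j|\le\int t_j|\psi_j'|\,P\chi_A\le C|A\cap\mathcal I_j|^{1/2}+C\|P\chi_A-\chi_A\|_\Gamma\to0.$$

For a fixed bounded function $\xi$ we also have

$$\|P(\xi\psi_j)-\xi P\psi_j\|_\Gamma\le2\|\xi-P\xi\|_\Gamma\to0.$$

It follows that $(1-P)(\chi_{A'}\vartheta q_j)\to0$ for every measurable $A'\subset A$. Countably many sets $A$ cover $\Gamma_+$ up to a null set. The functions $\vartheta q_j$ are uniformly bounded and vanish outside $\Gamma_+$, so (4.11) follows. Since the $q_j$ were arbitrary, the convergence is uniform over $\mathcal S_j$.

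(4) *Counting.* Divide $\mathcal S_j$ into $O(\alpha_j^{-m})$ classes within which $\|\Pi_m(q-q')\|_\Gamma\le\alpha_j$. Let $h$ be a nonzero difference within one class. Combine (4.1), the continuity of $\mathcal H_q$, (4.9), (3.3) and (4.11). For large $j$ this gives

$$\alpha_j\|h\|_\Gamma^2\le C\beta\|h\|_*^2+C\|P(\vartheta h)\|_*^2+o(\alpha_j),$$

with $C$ independent of $\beta$. The last term can be absorbed, because $\|h\|_\Gamma\ge\delta$.

We obtain $\|h\|_\Gamma^2\le(Th,h)_\Gamma$ with $T=C\alpha_j^{-1}(\beta E+\vartheta PEP\vartheta)$. The rank of $P$ is at most $C\beta/\alpha_j$, and $\|P\vartheta\|\le1$. By the min-max principle, for small $\beta$ Lemma 4.1 applies with $a=C/\alpha_j$ and $n=\lceil C\beta/\alpha_j\rceil$. Hence

$$\bar c\le\limsup_j\,\alpha_j\log\#\mathcal S_j\le C\beta\log\frac C{\delta^2\beta}.$$

Letting $\beta\to0$ gives a contradiction. ∎

**Remark 4.7.** In step (3) of the proof of Theorem 4.4, two sign vectors that differ in one entry give SSC points at distance $O(\sqrt\alpha)$. For at least one of the two, the radius of quadratic growth in [8, Theorem 4.6] is therefore $O(\sqrt\alpha)$.

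**Remark 4.8.** Increasing $\eta$ changes the constants in Theorem 4.4 but not the order $1/\alpha$. Theorem 4.5 gives neither a bound on $\|u_d\|$ nor a separation independent of $N$. We have not determined how fast $\mathcal N(\alpha)$ can grow for a single fixed target and box, beyond the upper bound of Theorem 4.6.
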